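# A SHORT PROOF OF MINIMAX TIMESTEP SAMPLING IN LINEAR DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear bottleneck model of flow matching with Gaussian data, Anonymous (2026) showed that a training loss minimizer keeps the covariance eigendirections with the largest spectral scores. They then proved that, near x-prediction, the timestep density proportional to $[t^2+(1-t)^2]^{-1/2}$ uniquely minimizes worst-case generation error under a small excess loss. We give a shorter, self-contained proof of this minimax theorem at full strength. The original proof solves the worst-case problem for every density and analyzes the scores in a singular limit. Our proof uses two explicit test predictors instead. One has constant gates and identifies the represented directions. The other has a bounded velocity error and shows that competing densities are strictly worse. We also prove the underlying spectral selection theorems and shorten the proof that logit-normal sampling can select the best directions for generation.

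## 1 INTRODUCTION

A flow-matching model is trained by regression at randomly drawn timesteps (Lipman et al., 2023). Its sample quality depends on the law of those timesteps (Esser et al., 2024) and on the regression target (Li & He, 2026). Anonymous (2026) study both effects in a solvable model of limited width.

Their analysis begins with *spectral selection*, which describes a loss minimizer and the distribution it generates (their Theorems 1 and 2). It ends with a minimax theorem, which identifies the timestep density $w^\star$ most robust to imperfect training (their Theorem 6). They do not designate one result as the main theorem. We take it to be the minimax theorem, which builds on spectral selection and has the longest proof. We prove it from the definitions, together with their Theorems 1–3.

The original proof of the minimax theorem contains three calculations that we avoid. **Calculation 1: The exact worst case for every density.** A power series shows that the error in each direction is convex in the loss spent there, and an extremal residual is then constructed. **Calculation 2: The limit of the spectral scores.** A rational identity and a concentrating kernel determine the scores as the target approaches x-prediction. **Calculation 3: The optimization over densities.** The worst-case formula is minimized using a second Cauchy–Schwarz inequality and its equality case.

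We ask: *Can $w^\star$ be shown to win without evaluating its competitors?* It can. An upper bound is needed only at $w^\star$, and any other density is eliminated by exhibiting one bad predictor.

The paper makes the following contributions.

- **Spectral selection from one identity.** In Section 4, we write the loss as a sum over the columns of the predictor matrix. This gives both the minimizer and the excess loss of its perturbations. The argument condenses the original one and uses the same principle.
- **A simpler proof of the minimax theorem.** In Section 5, we replace Calculations 1–3 by two test predictors and the monotonicity of $(e^x-1)/x$. The proof also gives an explicit range of targets and applies to uniformly bounded residuals.
- **Endpoint-optimal selection by a sign change.** In Section 6, we replace the convexity calculation and cubic equation in the proof of their Theorem 3 by the intermediate value theorem.

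## 2 Related Work

**Bottlenecks and prediction targets.** The model and the results reproved here are due to Anonymous (2026), and we know of no other proof of their minimax theorem. The family of targets is also studied by Jin & Wang (2026). The counting argument behind spectral selection is the standard proof of the principle of Fan (1949), and we include it in full. Zheng et al. (2025) use that principle to bound the loss of narrow diffusion transformers. Levine & Weiss (2026) treat a linear bottleneck at a single noise level. Luo et al. (2026) show that x-prediction removes the initial noise in unobserved directions, while v-prediction retains it. Writing the Gaussian velocity as a logarithmic derivative is standard; see, for example, Saied & Fleuret (2026).

**Time weighting and minimax arguments.** Huang et al. (2026) transfer velocity error to Wasserstein error for weights with integrable reciprocal. Our lower bound starts from the classical idea of an equalizer strategy (Ferguson, 1967). Its strict gain is a multiple of the triangular discrimination, also called the Le Cam divergence (Topsøe, 2000; Vajda, 2009). From Anonymous (2026) we retain the loss and endpoint decompositions, the Cauchy–Schwarz bound on accumulated error, the dominance of the first eigendirection, and the case distinction on the selected set. The two test predictors and the sign-change argument are what we add.

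## 3 Problem Setup

We use the model of Anonymous (2026). Integrals without limits are over $t\in(0,1)$, and $[m]=\{1,\dots,m\}$.

**Data.** Let $x\sim\mathcal N(0,H)$ and $\epsilon\sim\mathcal N(0,I_D)$ be independent. The matrix $H$ has orthonormal eigenvectors $e_i$ and eigenvalues $1=\lambda_1>\dots>\lambda_D>0$. Coordinates always refer to this basis. The input $z=tx+(1-t)\epsilon$ has independent coordinates with variances
$$q_i(t)=t^2\lambda_i+(1-t)^2 .$$

**Predictors and velocities.** For $1\le m\le D$, the class $\mathcal F_m$ consists of the maps
$$f(z;t)=M(t)z,\qquad M(t)=U\operatorname{diag}(s(t))V^\top,$$
with $U,V\in\mathbb R^{D\times m}$ and continuous gates $s:(0,1)\to\mathbb R^m$. The target is $y=\alpha x-(1-\alpha)\epsilon$, where $\alpha\in[0,1]$. Put $d(t)=\alpha(1-t)+(1-\alpha)t$ and, for $\alpha>0$, $\sigma=(1-\alpha)/\alpha$. The true and predicted velocities are
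$$v=x-\epsilon=\frac{y+d'z}{d},\qquad v_f=\frac{f+d'z}{d},\qquad d'=1-2\alpha. \tag{1}$$

**Training loss.** For a positive probability density $w$ on $(0,1)$, define
$$\mathcal L_w(f)=\int w\,\mathbb E\|v_f-v\|^2=\int \frac{w}{d^2}\,\mathbb E\|f-y\|^2,\qquad \mathcal L_w^\star=\inf_{f\in\mathcal F_m}\mathcal L_w(f). \tag{2}$$
The *excess loss* of $f$ is $\mathcal L_w(f)-\mathcal L_w^\star$. The loss of the velocity $\mathbb E[v\mid z]$ is denoted by $\mathcal L_w^{\rm Bayes}$. It is at most $\mathbb E\|v\|^2$, hence finite.

**Generation.** We write $p_t(f)$ for the law of $Z_t$, where $Z$ is continuous on $[0,1]$, starts from $\mathcal N(0,I_D)$, and solves $\dot Z_t=v_f(Z_t;t)$ on $(0,1)$.

## 4 Spectral Selection: One Identity for the Loss

This section computes the loss and the generated law in the form needed later. The proofs are in Appendix A.

### 4.1 Training: Charging Each Column Separately

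**Definition 1 (Scores and spectral predictors).** The regression coefficient of $y_i$ on $z_i$ and the *spectral score* of direction $i$ are
$$a_i(t)=\frac{\alpha t\lambda_i-(1-\alpha)(1-t)}{q_i(t)},\qquad S_i=\int \frac{w\,q_i\,a_i^2}{d^2}.$$
A *spectral predictor* with represented set $I$, $|I|\le m$, and continuous residuals $\rho_i:(0,1)\to\mathbb R$ is
$$f_{I,\rho}(z;t)=\sum_{i\in I}\big(a_i(t)+d(t)\rho_i(t)\big)z_ie_i .$$

These predictors belong to $\mathcal F_m$. Since $d>0$ on $(0,1)$, every continuous gate can be written as $a_i+d\rho_i$, so this is the spectral class of the original paper.

**Theorem 1 (Loss minimizer; their Theorem 1).** *Let $\alpha\in[0,1]$ and suppose all scores are finite. Then*
$$\mathcal L_w(f_{I,\rho})=\mathcal L_w^{\rm Bayes}+\sum_{i\notin I}S_i+\sum_{i\in I}E_i,\qquad E_i:=\int w\,q_i\,\rho_i^2. \tag{3}$$
*If $I^\star$ indexes $m$ largest scores, then $f_{I^\star,0}$ minimizes $\mathcal L_w$ over all of $\mathcal F_m$.*

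For $0<\alpha<1$ the scores are always finite, because $q_ia_i^2/d^2$ is continuous on $[0,1]$.

### 4.2 Generation: Integrating Logarithmic Derivatives

**Theorem 2 (Generated law; their Theorem 2 when $\rho=0$).** *Let $\alpha\in(0,1]$ and let the residuals be integrable. Then $p_t(f_{I,\rho})$ is centered Gaussian with independent coordinates, whose standard deviations are*
$$\sqrt{q_i(t)}\,\exp\Big(\int_0^t\rho_i\Big)\quad(i\in I),\qquad\quad \frac{d(t)}{\alpha}\quad(i\notin I). \tag{4}$$
*With $\delta_i=\int\rho_i$ and $B(I)=\sum_{i\notin I}(\sqrt{\lambda_i}-\sigma)^2$, the generation error is*
$$W_2^2\big(p_1(f_{I,\rho}),\mathcal N(0,H)\big)=B(I)+\sum_{i\in I}\lambda_i(e^{\delta_i}-1)^2. \tag{5}$$

A residual therefore enters training through $E_i$ and generation through $\delta_i$. The Cauchy–Schwarz inequality links the two:
$$\Big(\int|\rho_i|\Big)^2\le E_i\int\frac1{w\,q_i}. \tag{6}$$

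## 5 Minimax Timestep Sampling: Two Test Predictors

Fix $\alpha\in(0,1)$ and a budget $\eta>0$. For a positive continuous density $w$, let $R(w)$ be the supremum of (5) over spectral predictors with integrable residuals and excess loss at most $\eta$.

The original theorem considers densities with $\int 1/w<\infty$. For these, finite loss already implies integrable residuals, by (3), (6) and $q_i\ge\lambda_i/2$. Thus $R(w)$ is exactly the worst-case error in that theorem. Set
$$C=\int q_1^{-1/2},\qquad w^\star=\frac{q_1^{-1/2}}{C},\qquad \Delta=\lambda_m-\lambda_{m+1}.$$

**Theorem 3 (Main theorem; their Theorem 6).** *Let $1\le m<D$ and $\alpha_0=5m/(5m+\Delta)$. There is $\eta_0>0$, determined by the spectrum and $m$, such that the following hold for all $\alpha\in(\alpha_0,1)$ and $\eta\in(0,\eta_0)$.*

1. *Under $w^\star$, a spectral predictor with excess loss at most $\eta$ must have $I=[m]$.*
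2. *$R(w^\star)=B([m])+(e^{C\sqrt\eta}-1)^2$.*
3. *$R(w)>R(w^\star)$ for every positive continuous density $w\ne w^\star$.*

The proof is in Appendix B. We describe its two test predictors here.

The first has zero velocity in the leading $m$ directions, which costs at most $2m$ for any target. Under $w^\star$, omitting a wrong set of directions adds at least $\Delta/(\sqrt2\sigma)$ to the cost of the omitted directions. For small $\sigma$, this crude predictor already beats every predictor with a wrong set, so the scores never need to be compared.

The second starts from the residual $\rho_1=\sqrt{\eta/q_1}$. Under *every* density, it costs exactly $\eta$ and has $\delta_1=C\sqrt\eta$. To obtain a strict inequality, we shift it toward the timesteps that $w$ undersamples:
$$\rho_1=\sqrt{\frac{\eta}{q_1}}\cdot\frac{2w^\star}{w+w^\star}. \tag{7}$$
The cost stays within budget, and $\delta_1$ strictly increases unless $w=w^\star$.

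**Remark 1 (Bounded residuals).** Anonymous (2026) show that the worst-case error is infinite when $\int1/w=\infty$, as it is for logit-normal densities. Their construction lets the residual grow where $w$ is small. The residual (7) never exceeds $\sqrt{8\eta}$. Hence Theorem 3 holds, with the same proof, if $R$ is restricted to residuals with $|\rho_i|\le b$, for any fixed $b\ge\sqrt{8\eta}$. Every density then has finite worst-case error, and $w^\star$ is still the unique best one.

## 6 Endpoint-Optimal Selection: A Sign Change

We now return to exact minimizers. Fix a signal dimension $1\le k\le D$, and let $p_{\rm clean}=\mathcal N(0,\sum_{i\le k}\lambda_ie_ie_i^\top)$. A set $I$ of size $m$ is *endpoint-optimal* if it minimizes $W_2^2(p_1(f_{I,0}),p_{\rm clean})$ among sets of that size.

**Theorem 4 (Selection by logit-normal sampling; their Theorem 3).** *Let $0<\alpha<1$ and $1\le m<D$. There is $t_0\in(0,1)$ with the following property. For every logit-normal density with location $\operatorname{logit}t_0$ and sufficiently small scale, the set $I^\star$ of Theorem 1 is unique and endpoint-optimal.*

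The integrand of the score is the square of a function that increases with the eigenvalue and changes sign over time. At a suitable timestep, its values at the two ends of any prescribed block of indices are opposite. That block then has the smallest squares. Appendix C gives the proof, which is independent of Theorem 3.

## 7 Conclusion and Discussion

The minimax theorem follows from one upper bound at $w^\star$ and two explicit predictors. The proof needs no exact solution for competing densities, no power series or convexity argument, and no limit of the scores. It also makes $\alpha_0$ explicit and shows that bounded velocity errors already single out $w^\star$.

**Limitations and future work.** Like the original theorem, Theorem 3 concerns spectral predictors and small excess loss. We have not optimized $\alpha_0$ or $\eta_0$. We do not revisit the optimization of target and width in Theorems 4 and 5 of Anonymous (2026). Our lower bound remains valid for any larger class of admissible predictors in $\mathcal F_m$, so extending the optimality of $w^\star$ to non-spectral predictors would require only a matching upper bound at $w^\star$.

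## AI USE STATEMENT

This paper and its proofs were written by an AI system. The proofs have not been formally verified.

## A Proofs for Section 4

### A.1 Proofs for Section 4.1

*Proof of Theorem 1.* Since $a_i=\operatorname{Cov}(y_i,z_i)/q_i$, the centered vector $y-\sum_ia_iz_ie_i$ is uncorrelated with $z$. The two are jointly Gaussian, hence independent. This vector is therefore $y-\mathbb E[y\mid z]$, and it contributes $\mathcal L_w^{\rm Bayes}$ to (2). The $z_i$ are independent with variances $q_i$, so every $f=M(t)z$ satisfies
$$\mathcal L_w(f)=\mathcal L_w^{\rm Bayes}+\sum_i\int\frac{w\,q_i}{d^2}\,\|Me_i-a_ie_i\|^2. \tag{8}$$
Substituting $f_{I,\rho}$ gives (3).

For $f\in\mathcal F_m$, choose an orthogonal projection $Q$ of rank $D-m$ with $QU=0$. The numbers $\pi_i=\|Qe_i\|^2$ lie in $[0,1]$ and sum to $D-m$. As $QM=0$, we have $\|Me_i-a_ie_i\|^2\ge a_i^2\pi_i$. With $\tau=\min_{i\in I^\star}S_i$, it follows that
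$$\mathcal L_w(f)-\mathcal L_w(f_{I^\star,0})\ge\sum_iS_i\pi_i-\sum_{i\notin I^\star}S_i=\sum_{i\in I^\star}(S_i-\tau)\pi_i+\sum_{i\notin I^\star}(\tau-S_i)(1-\pi_i)\ge0.\qquad\square$$

### A.2 Proofs for Section 4.2

*Proof of Theorem 2.* We have $\operatorname{Cov}(v_i,z_i)=t\lambda_i-(1-t)=q_i'/2$. Taking covariances with $z_i$ in (1) thus gives $(a_i+d')/d=q_i'/(2q_i)$. The generation equation becomes
$$\dot Z_i=\Big(\frac{q_i'}{2q_i}+\rho_i\Big)Z_i\quad(i\in I),\qquad\quad \dot Z_i=\frac{d'}{d}Z_i\quad(i\notin I).$$
Since $q_i(0)=1$ and $d(0)=\alpha$, its solution multiplies $Z_i(0)$ by the factor in (4).

Let $X$ and $Y$ be centered Gaussians with independent coordinates and standard deviations $r_i$ and $u_i$. Every coupling has $\mathbb E(X_i-Y_i)^2\ge(r_i-u_i)^2$. Scaling a common standard Gaussian gives equality in all coordinates. Hence
$$W_2^2=\sum_i(r_i-u_i)^2. \tag{9}$$
At $t=1$ the factors in (4) are $\sqrt{\lambda_i}e^{\delta_i}$ and $\sigma$, which proves (5). $\square$

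## B Proofs for Section 5

*Proof of Theorem 3.* The condition $\alpha\in(\alpha_0,1)$ says that $0<\sigma<\Delta/(5m)$.

To choose $\eta_0$, let $\varphi(x)=\int_0^1e^{sx}\,ds$. This function is positive and increasing, and $e^x-1=x\varphi(x)$. Put
$$A_i=\int\frac1{w^\star q_i},\qquad \kappa_i(\eta)=\lambda_iA_i\,\varphi\big(\sqrt{A_i\eta}\big)^2 .$$
Then $A_1=C^2$ and $\eta\kappa_1(\eta)=(e^{C\sqrt\eta}-1)^2$. For $i\ge2$ we have $\lambda_iq_1<q_i$ on $(0,1)$, so $\kappa_i(0)=\lambda_iA_i<A_1=\kappa_1(0)$. By continuity there is $\eta_0\in(0,1]$, independent of $\alpha$, such that every $\eta\in(0,\eta_0)$ satisfies
$$\kappa_i(\eta)\le\kappa_1(\eta)\ \text{ for all } i,\qquad (e^{C\sqrt\eta}-1)^2<\Delta/2. \tag{10}$$

**Step 1: The represented set under $w^\star$.** By (2), an omitted coordinate $i$ contributes $K(\lambda_i+\sigma^2)$ to the loss, where $K=\alpha^2\int w^\star/d^2$. From $1/2\le q_1\le1$ we get $w^\star\ge1/\sqrt2$. Also $\int d^{-2}=1/(\alpha(1-\alpha))$. Therefore
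$$K\ge\frac1{\sqrt2\,\sigma}>\frac{3m}{\Delta}.$$

The predictor $(2\alpha-1)\sum_{i\le m}z_ie_i$ has zero velocity in each coordinate $i\le m$, at cost $\mathbb Ev_i^2=1+\lambda_i\le2$. Hence
$$\mathcal L_{w^\star}^\star\le2m+K\sum_{i>m}(\lambda_i+\sigma^2).$$
A represented set $I\ne[m]$ omits at least $D-m$ indices, one of which is at most $m$. Counting only the omitted coordinates gives
$$\mathcal L_{w^\star}(f_{I,\rho})\ge K\Delta+K\sum_{i>m}(\lambda_i+\sigma^2).$$
The excess loss is then at least $K\Delta-2m>m>\eta$. This proves part 1.

**Step 2: The upper bound at $w^\star$.** Take a spectral predictor with excess loss at most $\eta$. By Step 1 it has the form $f_{[m],\rho}$, and by (3),
$$\sum_{i\le m}E_i=\mathcal L_{w^\star}(f_{[m],\rho})-\mathcal L_{w^\star}(f_{[m],0})\le\eta .$$
Inequality (6) gives $\delta_i^2\le A_iE_i\le A_i\eta$. Using (10),
$$\lambda_i(e^{\delta_i}-1)^2=\lambda_i\delta_i^2\varphi(\delta_i)^2\le\kappa_i(\eta)E_i\le\kappa_1(\eta)E_i .$$
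Summing over $i\le m$ in (5), we obtain
$$R(w^\star)\le B([m])+(e^{C\sqrt\eta}-1)^2<B([m])+\Delta/2. \tag{11}$$

**Step 3: A bad predictor for each density.** Let $w$ be any positive continuous density. Let $f_{I,0}$, with $|I|=m$, be a minimizer of $\mathcal L_w$ from Theorem 1.

Suppose $I\ne[m]$. Pair the indices $i\in[m]\setminus I$ with the indices $j\in I\setminus[m]$. Each pair contributes
$$(\sqrt{\lambda_i}-\sigma)^2-(\sqrt{\lambda_j}-\sigma)^2\ge\Delta-2\sigma>\Delta/2$$
to $B(I)-B([m])$. The minimizer has zero excess loss, so $R(w)\ge B(I)>R(w^\star)$ by (11).

Suppose $I=[m]$. Add to the minimizer the bounded continuous residual (7), and leave the other residuals zero. By (3), the excess loss is
$$E_1=\eta\int w^\star\,\frac{4ww^\star}{(w+w^\star)^2}\le\eta .$$
Now use $q_1^{-1/2}=Cw^\star$ and the identity $\frac{2a^2}{a+b}=\frac{3a-b}{2}+\frac{(a-b)^2}{2(a+b)}$. Since both densities integrate to one,
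$$\delta_1=C\sqrt\eta\int\frac{2(w^\star)^2}{w+w^\star}=C\sqrt\eta\,\Big(1+\frac12\int\frac{(w-w^\star)^2}{w+w^\star}\Big).$$
By (5),
$$R(w)\ge B([m])+(e^{\delta_1}-1)^2\ge B([m])+(e^{C\sqrt\eta}-1)^2 .$$
By continuity of the densities, the last inequality is strict unless $w=w^\star$. Together with (11), the two cases prove part 3. By Step 1, the density $w^\star$ itself falls under the second case, which proves part 2. $\square$

## C Proofs for Section 6

*Proof of Theorem 4.* The first and last steps follow Anonymous (2026). The middle step replaces their calculation.

**An optimal set omits a block.** By (4) and (9), selecting direction $i$ lowers the error against $p_{\rm clean}$ by
$$g_i=(\sqrt{\lambda_i}-\sigma)^2\quad(i\le k),\qquad g_i=\sigma^2-\lambda_i\quad(i>k).$$
Let $p$ count the indices $i\le k$ with $\sqrt{\lambda_i}\ge\sigma$. Then $g_i$ decreases for $i\le p$ and increases for $i>p$. The only comparison that needs checking occurs when $p<k<D$, and in that case
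$$g_k=(\sigma-\sqrt{\lambda_k})^2\le\sigma^2-\lambda_k<g_{k+1}.$$
So on any interval of indices, a largest gain occurs at an end. Starting from $[D]$, remove such an end $m$ times. What remains is a block $J=\{j,\dots,l\}$ whose complement is endpoint-optimal.

**One timestep ranks the block last.** The integrand of the score, without the weight $w$, is
$$\frac{q_ia_i^2}{d^2}=\frac{\alpha^2}{d^2}\,\psi_t(\lambda_i)^2,\qquad \psi_t(\lambda)=\frac{t}{\sqrt{t^2/\lambda+(1-t)^2/\lambda^2}}-\frac{\sigma(1-t)}{\sqrt{t^2\lambda+(1-t)^2}} .$$
This formula shows that $\psi_t$ is strictly increasing in $\lambda$ for $0<t<1$. Moreover, $\psi_0(\lambda)=-\sigma<0$ and $\psi_1(\lambda)=\sqrt\lambda>0$. The intermediate value theorem gives $t_0\in(0,1)$ with
$$\psi_{t_0}(\lambda_j)+\psi_{t_0}(\lambda_l)=0 .$$
Put $c=\psi_{t_0}(\lambda_j)\ge0$. By monotonicity, $|\psi_{t_0}(\lambda_i)|\le c$ for $i\in J$, and $|\psi_{t_0}(\lambda_i)|>c$ for $i\notin J$.

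**Concentration preserves the ranking.** Each function $q_ia_i^2/d^2$ is continuous on $[0,1]$. As the scale of the logit-normal density with location $\operatorname{logit}t_0$ tends to zero, $S_i$ tends to the value of that function at $t_0$. The finitely many strict inequalities between $J$ and its complement therefore hold for the scores at all sufficiently small scales. Hence $I^\star=[D]\setminus J$. $\square$
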